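# A short convergence proof for the MPGP algorithm for strictly convex quadratic problems with separable convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dostál and Kozubek showed that their MPGP algorithm, which combines gradient projections with conjugate gradient steps in the free variables, reduces the cost error and the projected gradient at a linear rate. We derive both estimates from one observation: each step contracts the gradient, shifted by a normal vector at the new iterate, in the norm defined by the inverse Hessian. The proof is elementary, gives better constants, and covers every steplength in $(0,2\|A\|^{-1})$, where $A$ is the Hessian, without assuming that the feasible set is subsymmetric. We also prove the uniform iteration bound for problems with additional equality constraints. For that bound, the origin is feasible, the steplength stays away from the ends of its interval, and accuracy is tested at the inner iterates.

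## 1 Introduction

Consider the problem

$$\min_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-b^Tx, \tag{1}$$

with a symmetric positive definite $A\in\mathbb R^{n\times n}$. The vector $x$ is split into blocks $x_i\in\mathbb R^{\ell_i}$, and

$$\Omega=\Omega_1\times\dots\times\Omega_s,\qquad \Omega_i=\{x_i:\ h_i(x_i)\le0\}.$$

Throughout, each $\Omega_i$ is non-empty and convex, $h_i$ is differentiable, and $\nabla h_i$ does not vanish where $h_i=0$. Such problems arise in contact mechanics with friction, where one wants rates of convergence that depend on the spectrum of $A$ but not on the constraints.

Dostál and Kozubek [6] obtained such rates for MPGP (modified proportioning with gradient projections). Their main result bounds the cost error [6, Theorem 1] and the projected gradient [6, Theorem 2], and leads to a complexity bound for problems with equality constraints [6, Theorem 3].

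Their first proof imports two estimates for the projection step. One, for steplengths $\alpha\le\|A\|^{-1}$, is due to Schöberl (see [8]). The other, for longer steps on so-called subsymmetric sets, is due to Bouchala, Dostál, and Vodstrčil [1], who extended Dostál [5]. Their second proof attaches a linearized problem to each iterate, transfers the convergence estimate to that problem, and applies a lemma of Kučera on three successive points [7].

The projection step alone is now well understood, even for nonquadratic functions. Taylor, Hendrickx, and Glineur [11] found its exact rate in the cost on any closed convex set, so their work already shows that subsymmetry is unnecessary. Their proof combines five interpolation inequalities into a sum of squares, separately in two ranges of $\alpha$. Zhang and Zhang [12], following an idea of Nutini, Schmidt, and Hare [9], showed that the step contracts the Euclidean norm of the gradient shifted by the normal vector that the projection produces. Their cost estimates for this step require $\alpha\le\|A\|^{-1}$, as do the recent ones of Cortild and Ketels [2].

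We use the shifted gradient of [11,12], but measure it in the $A^{-1}$-norm. Half of its squared norm is then a duality gap, so its contraction controls the cost directly for short and long steps alike. The conjugate gradient step turns out to contract a quantity of the same form. Both estimates of [6] then follow from a single chain of inequalities, (11) below. None of the results just mentioned is used in the proofs.

Sections 2 and 3 contain the notation and a basic inequality, and Section 4 describes the algorithm. The two estimates are proved in Sections 5 and 6. Section 7 deals with equality constraints.

## 2 Notation and preliminaries

Let $\hat x$ be the solution of (1), let $g(x)=Ax-b$, and let $o$ be the zero vector. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\lambda_1$ for the least eigenvalue of $A$, and $\kappa=\|A\|/\lambda_1$. The norm defined by $\|v\|_*^2=v^TA^{-1}v$ satisfies

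$$\lambda_1\|v\|_*^2\le\|v\|^2\le\|A\|\,\|v\|_*^2. \tag{2}$$

The normal cone at $y\in\Omega$ is

$$N(y)=\{u:\ u^T(z-y)\le0\ \text{ for all } z\in\Omega\}.$$

The Euclidean projection $P_\Omega$ has the standard property

$$v-P_\Omega(v)\in N(P_\Omega(v)),\qquad v\in\mathbb R^n. \tag{3}$$

Block $i$ is *active* at $y$ if $h_i(y_i)=0$, and *free* otherwise. For an active block, put $n_i=\nabla h_i(y_i)/\|\nabla h_i(y_i)\|$.

A free block lies in the interior of $\Omega_i$. At an active block, the feasible directions include every $d$ with $n_i^Td<0$ and no $d$ with $n_i^Td>0$. Hence $u\in N(y)$ if and only if $u_i=o$ on the free blocks and $u_i=t_in_i$ with $t_i\ge0$ on the active blocks.

## 3 Projected gradient and a basic inequality

The *free gradient* $\varphi(y)$ and the *projected gradient* $g^P(y)$ agree with $g=g(y)$ on the free blocks. On the active blocks they are

$$\varphi_i=o,\qquad g_i^P=g_i-\min\{n_i^Tg_i,0\}\,n_i.$$

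Since $t=-\min\{n_i^Tg_i,0\}$ minimizes $\|g_i+tn_i\|$ over $t\ge0$,

$$g^P(y)\ \text{ is the vector of least Euclidean norm in }\ g(y)+N(y). \tag{4}$$

**Lemma 1** *Let $y,z\in\Omega$ and $u\in N(y)$. Then*

$$\|g(z)+u\|_*^2-\|g(y)+u\|_*^2\le2\big(f(z)-f(y)\big),$$

*with equality if $u^T(z-y)=0$.*

*Proof* Put $d=z-y$. Since $g(z)=g(y)+Ad$, the left side equals

$$2\big(g(y)+u\big)^Td+d^TAd=2\big(f(z)-f(y)\big)+2u^Td,$$

and $u^Td\le0$. ∎

Taking $z=\hat x$ and dropping a nonnegative term gives

$$2\big(f(y)-f(\hat x)\big)\le\|g(y)+u\|_*^2,\qquad u\in N(y). \tag{5}$$

This is a familiar inequality of Polyak's type [10]. The case $g(y)+u=g^P(y)$ appears in [6, Lemma 2].

## 4 MPGP algorithm

Fix $\delta\in(0,1/2]$ and $\alpha\in(0,2\|A\|^{-1}]$. A point $x\in\Omega$ is *proportional* if

$$2\delta\|g^P(x)\|^2\le\|\varphi(x)\|^2. \tag{6}$$

This is the test of [6], since $g^Tg^P=\|g^P\|^2$.

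The *gradient projection step* takes $x$ to $y=P_\Omega(x-\alpha g(x))$. The *conjugate gradient step* takes $x$ to

$$y=x-\frac{g(x)^Tp}{p^TAp}\,p .$$

Here $p=\varphi(x)$ at the start and after a projection step. After a conjugate gradient step with direction $\bar p$,

$$p=\varphi(x)-\gamma\bar p,\qquad \gamma=\frac{\varphi(x)^TA\bar p}{\bar p^TA\bar p}.$$

As in [6], conjugate gradient steps leave the active blocks fixed. The recurrence ensures this unless one of its steps lands exactly on a new constraint, in which case we restart with $p=\varphi(x)$. That borderline case is not discussed in [6], but the proof of Theorem 2 there uses the same property of the steps. The cost estimate also holds without this restart (Remark 1).

> **Algorithm 1 (MPGP).** Choose $x^0\in\Omega$. For $k=0,1,\dots$:
>
> (i) If $g^P(x^k)=o$, keep $x^{k+1}=x^k$.
>
> (ii) Otherwise, if $x^k$ is proportional and the conjugate gradient step ends in $\Omega$, take that step.
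>
> (iii) In all other cases, take the gradient projection step.

We need only the classical fact that a conjugate gradient step gains at least as much as a line search along $\varphi=\varphi(x)$. The preceding line search was exact, so $g(x)^T\bar p=0$. Therefore

$$g(x)^Tp=\|\varphi\|^2,\qquad p^TAp=\varphi^TA\varphi-\gamma^2\bar p^TA\bar p\le\|A\|\,\|\varphi\|^2,$$

where the term with $\gamma$ is absent if $p=\varphi$. In case (ii) we have $\varphi\ne o$, hence $p\ne o$, and (6) and (2) give

$$2\big(f(x)-f(y)\big)=\frac{(g(x)^Tp)^2}{p^TAp}\ge\frac{\|\varphi\|^2}{\|A\|}\ge\frac{2\delta}{\kappa}\|g^P(x)\|_*^2. \tag{7}$$

## 5 Error bounds

Our convergence factor is

$$q=\max\Big\{\|I-\alpha A\|^2,\ 1-\frac{2\delta}{\kappa}\Big\}.$$

With $\hat\alpha=\min\{\alpha,\,2\|A\|^{-1}-\alpha\}$, the factor of [6] is

$$\eta=\begin{cases}1-\delta\hat\alpha\lambda_1,&\alpha\le\|A\|^{-1},\\ 1-\tfrac12\delta\hat\alpha\lambda_1,&\alpha>\|A\|^{-1}.\end{cases}$$

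The eigenvalues of $\alpha A$ lie in $[\hat\alpha\lambda_1,\,2-\hat\alpha\lambda_1]$, so $\|I-\alpha A\|\le1-\hat\alpha\lambda_1$. Since $2\delta\le1$ and $\hat\alpha\lambda_1\le1/\kappa$, it follows that

$$0\le q\le1-2\delta\hat\alpha\lambda_1\le\eta\le1. \tag{8}$$

**Lemma 2** *Let $x=x^k$ and $y=x^{k+1}$ be iterates of Algorithm 1. Then there is $u\in N(y)$ such that*

$$\|g(y)+u\|_*^2\le q\,\|g(x)+u\|_*^2. \tag{9}$$

*Proof* For a projection step, take $u=\alpha^{-1}(x-y)-g(x)$, which lies in $N(y)$ by (3). Then

$$g(y)+u=g(x)+u-A(x-y)=(I-\alpha A)\big(g(x)+u\big).$$

This gives (9), because $\|v\|_*=\|A^{-1/2}v\|$ and $A^{-1/2}$ commutes with $I-\alpha A$.

For a conjugate gradient step, take $u=g^P(x)-g(x)\in N(x)$. The vector $u$ vanishes on the blocks free at $x$, and $y-x$ vanishes on the others. Thus $u^T(y-x)=0$, and consequently $u\in N(y)$. The equality case of Lemma 1 and (7) yield

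$$\|g(y)+u\|_*^2=\|g^P(x)\|_*^2-2\big(f(x)-f(y)\big)\le\Big(1-\frac{2\delta}{\kappa}\Big)\|g(x)+u\|_*^2.$$

If $g^P(x)=o$, the same choice of $u$ makes both sides of (9) zero. ∎

**Theorem 1** *Let $\{x^k\}$ be generated by Algorithm 1 for problem (1), with $x^0\in\Omega$, $\delta\in(0,1/2]$, and $\alpha\in(0,2\|A\|^{-1}]$. Then for all $k\ge0$*

$$f(x^{k+1})-f(\hat x)\le q\big(f(x^k)-f(\hat x)\big)\le\eta\big(f(x^k)-f(\hat x)\big). \tag{10}$$

*Proof* Take $x,y,u$ from Lemma 2, and put $w=g(y)+u$ and $E_k=f(x^k)-f(\hat x)$. Applying in turn (5), (9), and Lemma 1 with $z=x$, we get

$$2(1-q)E_{k+1}\ \le\ (1-q)\|w\|_*^2\ \le\ q\big(\|g(x)+u\|_*^2-\|w\|_*^2\big)\ \le\ 2q\,(E_k-E_{k+1}). \tag{11}$$

The outer terms give $E_{k+1}\le qE_k$, and $q\le\eta$ by (8). ∎

*Remark 1* Inequality (7) does not use the restart at a new constraint. Together with (5) at the point $x$, it gives $E_k-E_{k+1}\ge(2\delta/\kappa)E_k$ for every accepted conjugate gradient step. So Theorem 1 holds with or without that restart.

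## 6 Bound on the projected gradient

The projected gradient is discontinuous, so a small cost error does not by itself make it small. However, (11) also bounds $w$, and $g^P(y)$ is no longer than $w$.

**Theorem 2** *Under the assumptions of Theorem 1, let $\alpha<2\|A\|^{-1}$. Then for all $k\ge1$*

$$\|g^P(x^k)\|^2\le\frac{2\|A\|}{1-q}\,q^k\big(f(x^0)-f(\hat x)\big)\le\frac{2(1+\eta)}{\hat\alpha(1-\eta)}\,\eta^k\big(f(x^0)-f(\hat x)\big). \tag{12}$$

*Proof* Now $\hat\alpha>0$, so $q\le\eta<1$. Let $w$ be the vector in (11) for the step from $x^{k-1}$ to $x^k$. By (4), (2), (11), and (10),

$$\|g^P(x^k)\|^2\le\|w\|^2\le\|A\|\,\|w\|_*^2\le\frac{2\|A\|q}{1-q}E_{k-1}\le\frac{2\|A\|q^k}{1-q}E_0.$$

The second inequality in (12) follows from $q\le\eta$ and $\|A\|\le1/\hat\alpha$. ∎

The rightmost bounds in (10) and (12) are those of [6, Theorems 1 and 2].

*Remark 2* In the variant with a feasible half-step [6, Algorithm 2], a rejected conjugate gradient step is followed as far as the boundary of $\Omega$, and the projection step starts from the point $x'$ reached there. Since $f(x')\le f(x^k)$, the chain (11) for the step from $x'$ still ends in a quantity at most $2q(E_k-E_{k+1})$. Both theorems therefore hold for this variant.

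## 7 Separable and equality constraints

Now let $f$ be minimized over $\{x\in\Omega:\ Cx=o\}$, where $C\in\mathbb R^{m\times n}$, $o\in\Omega$, and $b\ne o$. The augmented Lagrangian

$$L(x,\mu)=f(x)+\mu^TCx+\frac\varrho2\|Cx\|^2$$

has the Hessian $H=A+\varrho C^TC$. Denote its projected gradient with respect to $x\in\Omega$ by $g^P(x,\mu)$.

> **Algorithm 2 (SMALSE-M [6]).** Choose $\varrho,\omega,M_0>0$ and $\beta>1$, and put $x^{-1}=o$, $\mu^0=o$. For $k=0,1,\dots$:
>
> (i) Run Algorithm 1 on $L(\cdot,\mu^k)$ from $x^{k-1}$. Let $x^k$ be its first iterate $x$ with
> $$\|g^P(x,\mu^k)\|\le\min\{M_k\|Cx\|,\ \omega\}. \tag{13}$$
>
> (ii) Put $\mu^{k+1}=\mu^k+\varrho Cx^k$.
>
> (iii) If $k>0$ and $L(x^k,\mu^k)<L(x^{k-1},\mu^{k-1})+\frac\varrho2\|Cx^k\|^2$, put $M_{k+1}=M_k/\beta$. Otherwise put $M_{k+1}=M_k$.

The next result is [6, Theorem 3] with two points made explicit. First, the steplength, which is left unspecified there, stays away from the endpoints at which $\eta=1$.

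Second, the final accuracy is tested at the inner iterates, whereas [6] words the conclusion for $x^k$. This reading is necessary, because for $C=0$ the test (13) demands the exact solution. Reaching it takes $n$ conjugate gradient steps if $\Omega$ is a large ball, $A$ has $n$ distinct eigenvalues, and $b$ is orthogonal to no eigenvector.

In [6] the proof is given by reference to earlier work. The proof below condenses Dostál's argument for bound constraints [3,4].

**Theorem 3** *Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2]$, $\beta>1$, and positive constants $a_{\min},a_{\max},c_{\max},\varrho,M_0,\alpha_0$. Let $o\in\Omega$ and $b\ne o$, let the spectrum of $A$ lie in $[a_{\min},a_{\max}]$, and let*

$$\|C\|\le c_{\max},\qquad \varepsilon\|b\|\le\omega\le\|b\|,\qquad \alpha_0\le\alpha\le2\|H\|^{-1}-\alpha_0.$$

*Then in some outer iteration $k$, Algorithm 2 produces an inner iterate $x$ with*

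$$\|g^P(x,\mu^k)\|\le M_0\varepsilon\|b\|,\qquad\|Cx\|\le\varepsilon\|b\|. \tag{14}$$

*Both $k$ and the total number of inner iterations up to that point are bounded in terms of the fixed constants alone.*

*Proof* Put $a=a_{\min}$, $B=\|b\|^2/(2a)$, and $\mu^{-1}=o$. For each $k\ge-1$ for which $x^k$ is defined, let

$$L_k=L(x^k,\mu^k),\qquad r_k=\frac\varrho2\|Cx^k\|^2,\qquad e_k=\frac{\|g^P(x^k,\mu^k)\|^2}{2a}.$$

Then $L_{-1}=r_{-1}=0$. Moreover $e_k\le B$, by (13) for $k\ge0$ and by (4) for $k=-1$. For $z\in\Omega$ and $d=z-x^k$, Taylor's formula and (4) give

$$L(z,\mu^k)\ge L_k+g^P(x^k,\mu^k)^Td+\frac a2\|d\|^2+\frac\varrho2\|Cd\|^2\ge L_k-e_k+\frac\varrho2\|Cd\|^2.$$

Adding $\varrho(Cx^k)^TCz$, we obtain

$$L(z,\mu^{k+1})\ge L_k+r_k-e_k+\frac\varrho2\|Cz\|^2,\qquad z\in\Omega. \tag{15}$$

The choices $z=o$ and $z=x^{k+1}$ yield

$$L_k\le B,\qquad L_{k+1}-L_k\ge r_{k+1}-(e_k-r_k). \tag{16}$$

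*Outer iterations.* Let $J\ge0$ be the least integer with $M_0^2\beta^{-2J}\le\varrho a$. If $M$ is reduced in iteration $k$, then $e_{k-1}>r_{k-1}$ by (16), so $M_{k-1}^2>\varrho a$ by (13). Thus fewer than $J$ reductions took place before iteration $k-1$. Hence there are at most $J+1$ reductions in all, and $M_k\ge M_0\beta^{-J-1}$ for every $k$.

By rule (iii), $r_j\le L_j-L_{j-1}$ unless $j=0$ or $M$ is reduced in iteration $j$. In those cases, (16) gives $r_j\le L_j-L_{j-1}+B$. Summing,

$$r_0+\dots+r_k\le L_k+(J+2)B\le(J+3)B. \tag{17}$$

If $x^k$, $k\ge0$, violates (14), then (13) and $M_k\le M_0$ force $\|Cx^k\|>\varepsilon\|b\|$, that is, $r_k>\varrho a\varepsilon^2B$. By (17), this happens for at most $K=(J+3)/(\varrho a\varepsilon^2)$ indices $k$.

*Inner iterations.* For $k\ge-1$, the inner loop of iteration $k+1$ starts from the value $L(x^k,\mu^{k+1})=L_k+2r_k$. By (15) and (17), its initial cost error is at most $r_k+e_k\le(J+4)B$. Put $\bar q=1-2\delta\alpha_0a<1$. By Theorem 2 and (8), applied to $H$, the $l$-th inner iterate $x$, $l\ge1$, satisfies

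$$\|g^P(x,\mu^{k+1})\|^2\le\frac{(a_{\max}+\varrho c_{\max}^2)(J+4)}{a(1-\bar q)}\,\bar q^{\,l}\,\|b\|^2.$$

So there is an $l\ge1$, depending only on the fixed constants, for which

$$\|g^P(x,\mu^{k+1})\|\le\min\{1,M_0\beta^{-J-1}\}\,\varepsilon\|b\|.$$

If the loop reaches this iterate, then either $\|Cx\|\le\varepsilon\|b\|$ and (14) holds, or $\|Cx\|>\varepsilon\|b\|$ and (13) ends the loop. Therefore (14) is met within $K+1$ outer iterations and $(K+1)l$ inner iterations. ∎

## 8 Comments and conclusions

Both convergence estimates for MPGP follow from the expansion of a square in Lemma 1 and the choice of a normal vector in Lemma 2. The proof has no separate argument for superrelaxation, no comparison of reduced and projected gradients, and no auxiliary linearized problem.

The constants improve as well. For $\delta=1/2$ and $\alpha=\|A\|^{-1}$, the factor is $1-1/\kappa$ in place of $1-1/(2\kappa)$. For a projection step, the argument gives the factor $\|I-\alpha A\|^2$ and uses only that $\Omega$ is closed and convex, which recovers the sharp rate of [11] for quadratic costs. As in [6], the analysis treats one step at a time, so it does not capture the acceleration that long runs of conjugate gradient steps can provide.
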